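# Minimum Time Persistent Monitoring with Repeated Visits to Separated Targets Is Log-Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum time draining cycle of Hall, Beaver, Cassandras and Andersson. An agent follows a given periodic sequence of targets, senses the scheduled target at a rate that decays quadratically with distance, and must clear its uncertainty at every visit. Targets may be visited any number of times, and their sensing areas are disjoint. Suppose that consecutive areas do not overlap even when the radius of every revisited target is enlarged by 40%. We prove that the problem is then convex in logarithmic coordinates, in the plane and in higher dimensions. If it is feasible, it has exactly one locally optimal trajectory (in a normal form, up to a time shift), and a bilevel scheme with convex subproblems converges to the optimal period. The convexity can fail without the enlargement, and the problem becomes strongly NP-hard without the draining condition. Assuming only disjointness, we also determine when a steady state exists and where an optimal control can jump.

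## I. Introduction

In Persistent Monitoring (PM), a mobile sensor keeps returning to locations whose uncertainty grows while it is away. When sensing improves with proximity, the path and its timing cannot be chosen separately. A closer approach speeds up one visit, but the detour leaves more work at every later one.

Global guarantees are known mainly when part of this coupling is removed. On a fixed path, speed profiles can be optimized by linear programming [2]. On a line, optimal trajectories have a finite parametrization, which is then optimized locally [3], [4]. In the plane, existing methods use restricted families of curves [5] or local optimization [6]. Shortest tours through a given sequence of convex regions are tractable [7], but involve no sensing requirement. The method of [8] adds timing through convex restrictions, without a guarantee of optimality. Continuous trajectories with distance-dependent rates have been characterized through a mechanical analogy in [9].

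Our starting point is [1], which asks for the shortest periodic trajectory that follows a given visiting sequence and drains the target at every visit. Its authors observed that 100 random initializations of their method led to the same cycle. They conjectured that the problem is convex, and that its solutions are smooth apart from two exceptional cases. They left the existence of a steady state open, and proposed relaxing the draining condition.

Repeated visits are the main obstacle to convexity. The work at a visit then depends on the route taken since the previous visit to the same target, and the time needed can be a concave function of that work. We show that the curvature of the sensing areas compensates for this concavity, provided that revisited targets are not too close to their neighbors in the sequence. The logarithmic coordinates that reveal this are those of geometric programming [10].

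For a given sequence and disjoint sensing areas, with only the scheduled target being sensed, we obtain

1. Thm. 2, the main result: under the separation condition (1), the problem is convex in logarithmic coordinates;
2. Thms. 3 and 4: under (1), a feasible problem has a unique locally optimal path, and a bilevel scheme approaches the optimal period at rate $O(1/N)$;
3. Prop. 1 and Thm. 1, which settle existence and smoothness without (1); and
4. Prop. 3 and Thm. 5: the convexity can fail without (1), and removing the draining condition gives a strongly NP-hard problem even under (1).

The conjectures of [1] were phrased in terms of entrance and departure angles, with straight motion after draining. A nonconstant periodic function of angles cannot be convex, so some interpretation is needed. We prove both conjectures for the underlying steady-state problem, in which the whole trajectory is free.

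Sec. II states the problem and Sec. III reduces it to finitely many quantities. Sec. IV derives necessary conditions, from which Sec. V obtains convexity. Sec. VI gives the bilevel scheme, and Sec. VII treats the relaxed draining condition.

## II. Problem Formulation

Targets $i=1,\dots,M$ lie at $x_i\in\mathbb R^d$, $d\ge2$. The sensing area $D_i$ is the closed ball of radius $r_i$ around $x_i$. Uncertainty accumulates at rate $A_i>0$, and the sensing rate is

$$b_i(x)=B_i\left(1-\|x-x_i\|^2/r_i^2\right)_+,\qquad B_i>A_i .$$

We are given a cyclic sequence $i_1,\dots,i_K$ that contains every target and satisfies $i_k\ne i_{k+1}$. We write $k^-$ and $k^+$ for the previous and the next visit to target $i_k$, which may lie in adjacent periods.

A *cycle* consists of a $T$-periodic Lipschitz path $s$ with $\|\dot s\|\le1$ and handover times $\sigma_1<\dots<\sigma_{K+1}=\sigma_1+T$. Visit $k$ is the interval $[\sigma_k,\sigma_{k+1}]$. On it, the path starts outside $D_{i_k}$, meets $D_{i_k}$, and ends outside $D_{i_k}$.

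Set $\hat b_i(t)=b_i(s(t))$ during visits to $i$, and $\hat b_i(t)=0$ otherwise. Thus, as in the decomposition of [1], crossing an unscheduled sensing area has no effect. The uncertainty $R_i\ge0$ obeys

$$\dot R_i=\begin{cases}0,&R_i=0\text{ and }A_i<\hat b_i,\\ A_i-\hat b_i,&\text{otherwise.}\end{cases}$$

A *steady state* is a $T$-periodic solution. A cycle is *draining* if it has a steady state in which $R_{i_k}$ vanishes during visit $k$, for every $k$.

**Problem.** Minimize $T$ over all draining cycles.

**Assumptions.** The balls $D_i$ are pairwise disjoint throughout. Fix a set $\mathcal S$ of targets that contains every target occurring more than once in the sequence. Where stated, we also assume

$$\operatorname{dist}(D_i,D_j)\ge\tfrac25\left(r_i\mathbf 1_{i\in\mathcal S}+r_j\mathbf 1_{j\in\mathcal S}\right)\quad\text{whenever }(i,j)=(i_k,i_{k+1}).\tag{1}$$

We denote by $\Delta>0$ the least distance between consecutive sensing areas, and by $\chi=\sum_iA_i/B_i$ the load. Target indices are dropped when a single visit is under discussion.

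## III. Decomposing a Cycle

Let $\theta_i=A_i$ for $i\in\mathcal S$ and $\theta_i=0$ otherwise. The *core* of target $i$ is the ball $E_i=\{x\in D_i:b_i(x)\ge\theta_i\}$, whose radius we call $\delta_i$. For $i\in\mathcal S$ it is bounded by the inner circle of [1]. For the other targets it equals $D_i$.

Consider a cycle that enters the interior of the core at every visit. Let $J_k=[t_k^{\rm in},t_k^{\rm out}]$ run from the first to the last time in the core during visit $k$. Define the demand and the service of that visit by

$$a_k=\begin{cases}\displaystyle\int_{t_{k^-}^{\rm out}}^{t_k^{\rm in}}(A_{i_k}-\hat b_{i_k})\,dt,&i_k\in\mathcal S,\\[2mm] A_{i_k}T,&i_k\notin\mathcal S,\end{cases}\qquad q_k=\int_{J_k}(b_{i_k}(s)-\theta_{i_k})_+\,dt .$$

We reserve the index $0$ for the period, $a_0=T$. Note that

$$T\ge\Delta,\qquad A_{i_k}\Delta\le a_k\le A_{i_k}T,\qquad 0<q_k\le B_{i_k}T.\tag{2}$$

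Such a cycle is *simple* if $s(J_k)\subset E_{i_k}$ for all $k$. This is our normal form. Projecting $s$ onto $E_{i_k}$ during each $J_k$ respects the speed bound and gives a simple cycle with the same $T$, $a_k$ and $q_k$. Put

$$\Phi(s)=(\log a_0,\dots,\log a_K,\,-\log q_1,\dots,-\log q_K),$$

$$\mathcal C=\{v\in\mathbb R^{2K+1}: v\ge\Phi(s)\text{ for some simple cycle }s\}.$$

Coordinates are numbered $0,\dots,2K$, and vector inequalities are componentwise.

**Lemma 1.** *A draining cycle enters the interior of the core at every visit and satisfies $a_k\le q_k$ for $k=1,\dots,K$. A simple cycle satisfying these inequalities is draining. The set $\mathcal C$ is closed.*

*Proof.* The uncertainty can vanish only when $\hat b\ge A$. It is therefore positive at the start of a visit, and draining requires $\hat b>A$ at some time of that visit.

Let $i_k\in\mathcal S$. Then $R(t_k^{\rm in})\ge a_k$, and $R$ decreases by at most $q_k$ during $J_k$, so draining implies $a_k\le q_k$. Conversely, on a simple cycle with $a_k\le q_k$, the solution that vanishes at $t_{k^-}^{\rm out}$ rises to $a_k$ and vanishes again at $t_k^{\rm out}$.

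For any target, a periodic solution exists if and only if

$$\int_0^T\hat b_i\,dt\ge A_iT\tag{3}$$

(cf. [2]). Necessity follows by integration. Under (3), a primitive $F$ of $A_i-\hat b_i$ gives the periodic solution $F(t)-\inf_{t'\le t}F(t')$, which vanishes at a minimizer of $F$ over $[0,T]$. For $i_k\notin\mathcal S$ this zero lies in the only visit to the target, and (3) reads $a_k\le q_k$.

For closedness, let $\Phi(s^m)\le v^m\to v$. Fix a hyperplane strictly separating each consecutive pair of sensing areas. Each path meets this hyperplane between its last time in $D_{i_k}$ during visit $k$ and its first time in $D_{i_{k+1}}$ during visit $k+1$. Moving the handover there loses no sensing, so it does not increase $\Phi$.

After time shifts, a subsequence of the paths, periods, handover times and intervals $J_k$ converges. The limit is a cycle, and its services are the limits of the $q_k$, which are positive. Its intervals $J_k$ contain the limiting intervals, so its demands are at most the limits of the $a_k$. Projecting it shows $v\in\mathcal C$. ∎

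The Problem is therefore equivalent to

$$\min\{v_0:\ v\in\mathcal C,\ \ v_k+v_{K+k}\le0\ \text{ for }k=1,\dots,K\}.\tag{4}$$

We call a simple draining cycle *locally optimal* if no simple draining cycle with sufficiently close period, handover times and path (uniformly over one period) has a smaller period.

Feasibility is governed by the load condition familiar from polling systems [11].

**Proposition 1.** *A draining cycle exists if and only if $\chi<1$. In that case the minimum period $T^*$ is attained, and there is a simple cycle $s^\circ$ with $q_k\ge\chi^{-1/2}a_k$ for $k=1,\dots,K$ and period*

$$T^\circ=\frac{\sum_k\|x_{i_{k+1}}-x_{i_k}\|}{1-\sqrt\chi}.$$

*Proof.* By (3), target $i$ is sensed for at least $A_iT/B_i$ time units per period. Travel between sensing areas takes positive time, so $\chi<1$ is necessary.

Conversely, move between target centers at unit speed and wait for a time $h_k$ at visit $k$. Let $L_k$ be the time from the end of wait $k^-$ to the end of wait $k$, and require $h_k=\chi^{-1/2}A_{i_k}L_k/B_{i_k}$. Each wait contributes to exactly one $L_k$ per target. This is thus an affine fixed point equation for $h$, with nonnegative coefficients and column sums $\sqrt\chi<1$. It has a nonnegative solution, and summing gives $\sum h_k=\sqrt\chi\,T$. Hence $T=T^\circ$.

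For $i_k\in\mathcal S$ we have $q_k\ge(B-A)h_k\ge\chi^{-1/2}A(L_k-h_k)\ge\chi^{-1/2}a_k$. Otherwise $q_k\ge Bh_k=\chi^{-1/2}a_k$. The sublevel sets of (4) are compact by (2) and Lemma 1, so the minimum is attained. ∎

**The arcs of a simple cycle.** We call $J_k$ the *core arc* of visit $k$. The *entrance arc* runs from the visit's first time in $D_{i_k}$ to $t_k^{\rm in}$. The *exit arc* runs from $t_k^{\rm out}$ to its last time in $D_{i_k}$. These two arcs are absent when $i_k\notin\mathcal S$. The remaining intervals are the *switching arcs*.

## IV. Characterizing Extremal Cycles

Fix a simple cycle and nonnegative multipliers $\mu_0,\dots,\mu_K$ and $\lambda_1,\dots,\lambda_K$. Choose $t_k\in J_k$ with $s(t_k)$ in the interior of the core. Set $g_0=\mu_0$ and

$$g_k(t)=\mu_k\left(A_{i_k}-\min\{\hat b_{i_k}(t),\theta_{i_k}\}\right)\quad\text{on }[t_{k^-},t_k],$$

with $g_k=0$ on the rest of the period. These functions are continuous, do not depend on the choice of the $t_k$, and satisfy $\int_0^Tg_k=\mu_ka_k$. Each is constant on every core arc and every switching arc. During visit $k$, write

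$$z=s-x_{i_k},\quad\rho=\|z\|,\quad\beta=\lambda_k(b(s)-\theta)_+,\quad g=\sum_{j=0}^Kg_j,\quad n=g-\beta .$$

As a function of position, $n$ is a nondecreasing Lipschitz function of $\rho^2$. Its generalized gradient therefore consists of vectors $\kappa z$ with $\kappa\ge0$.

The cycle is *extremal* for these multipliers if there is a Lipschitz $T$-periodic function $P$ such that, almost everywhere,

$$\|P\|=P\cdot\dot s=n,\qquad\dot P=\kappa z,\tag{5}$$

with $\kappa z$ in that generalized gradient. In particular, $\kappa=2\lambda_kB/r^2$ in the interior of the core. Also, $\kappa=0$ on switching arcs, on entrance arcs with $\mu_k=0$, and on exit arcs with $\mu_{k^+}=0$. We collect the multipliers in the vector

$$\gamma=(\mu_0a_0,\dots,\mu_Ka_K,\lambda_1q_1,\dots,\lambda_Kq_K).$$

We use the nonsmooth maximum principle [12, Thm. 6.2.1] in the following form. Consider dynamics $\dot x=f(t,x,u)$ on a fixed interval, piecewise continuous in $t$ and Lipschitz in $(x,u)$, with a compact control set, a $C^1$ endpoint cost and a closed endpoint constraint set. A local minimizer, in the uniform norm of the state, admits $\nu\ge0$ and a costate $\psi$, not both zero, such that:

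- $-\dot\psi$ lies in the generalized gradient of $\psi\cdot f$ with respect to $x$;
- the control maximizes $\psi\cdot f$;
- $(\psi(\text{start}),-\psi(\text{end}))$ is $\nu$ times the cost gradient plus a normal to the constraint set.

**Lemma 2.** *(a) If a simple cycle $s$ minimizes $\frac12\|(\Phi-y)_+\|^2$ for some $y\in\mathbb R^{2K+1}$, then it is extremal with $\gamma=(\Phi(s)-y)_+$.*

*(b) A locally optimal cycle is extremal with $\mu_0=1$, and with $\lambda_k=\mu_k$ and $\mu_k(q_k-a_k)=0$ for $k\ge1$.*

*Proof.* Keep the time axis and the times $\sigma_k,t_k$ of the given cycle fixed. Introduce a clock rate $\tau\in[\frac12,2]$ as a second control, and let $\dot s=u$ with $\|u\|\le\tau$ and $s$ periodic. Add states, starting from zero, that integrate $\tau$ over the period, $\tau(A-\min\{\hat b,\theta\})$ over $[t_{k^-},t_k]$, and $\tau(b-\theta)_+$ over visit $k$. The given cycle has $\tau=1$, and its terminal values are $T$, $a_k$ and $q_k$.

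After a change of time, every nearby process is a cycle. Its terminal values are its period, upper bounds on its demands, and its services. It meets the core only at times close to $J_k$, so its projection onto the cores is also close to the given cycle. In both (a) and (b), the given cycle is therefore a local minimizer of the corresponding control problem. In (b), the endpoint constraints are the linear inequalities $a_k\le q_k$.

The added states have constant costates $-\mu_0$, $-\mu_k$ and $\lambda_k$, so the Hamiltonian is $P\cdot u-\tau n$. Its maximum over $u$ is $\tau(\|P\|-n)$. Since $\tau=1$ is interior, (5) follows. Transversality makes $P$ periodic.

In (a), transversality also gives $\gamma=\nu(\Phi(s)-y)_+$. If $\nu=0$, then $n=0$ and $P=0$, which is excluded.

In (b), it gives $\mu_0=\nu$, $\lambda_k=\mu_k\ge0$ and $\mu_k(q_k-a_k)=0$. Hence $\int_0^Tn=\nu T$. If $\nu=0$, then $n=\|P\|$ vanishes identically. Evaluating $n$ on the switching arcs shows that all $\mu_k$ vanish, which is again excluded. In both cases we normalize $\nu=1$. ∎

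By (5), $P=n\dot s$. During a visit, $z\wedge P$ is therefore constant, and

$$\frac{d}{dt}(P\cdot z)=n+\kappa\rho^2\ge0,\qquad P\cdot z=n\rho\dot\rho.\tag{6}$$

This already yields smoothness, with the two exceptions anticipated in [1].

**Theorem 1.** *On a locally optimal cycle, the control $\dot s$ has unit norm and is Lipschitz continuous throughout each visit, unless*

1. *the agent enters along a radius, reverses, and departs at its entrance point; or*
2. *the agent moves radially to the target, waits there (possibly for zero time), and leaves radially.*

*The control is always continuous at entrance, departure and handover times. Condition (1) is not required.*

*Proof.* We have $\dot s=P/n$ wherever $n>0$, and $n\ge\mu_0=1$ outside the interior of the core. It remains to consider a visit in which $n(t_0)=0$ for some $t_0$. Then $\lambda_k>0$ and $P(t_0)=0$, so $z\wedge P=0$ throughout the visit.

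By (6), the zeros of $P\cdot z$ form an interval containing $t_0$. The agent moves radially inward at unit speed before this interval and radially outward after it. If the interval has positive length, then $n+\kappa\rho^2=0$ on it. This places the agent inside the core, where $\kappa>0$, so $\rho=0$. We are thus in case 1 if $z(t_0)\ne0$ and in case 2 otherwise. ∎

## V. Establishing Convexity

We show that an extremal cycle $s$ provides a hyperplane that supports $\mathcal C$ in a neighborhood of fixed size. To do so, we compare $s$ arc by arc with an arbitrary simple cycle $\bar s$, after reweighting the multipliers. Barred quantities refer to $\bar s$ and use the multipliers of $s$.

Let $\eta=1/100$ and choose weights $w_0,\dots,w_K\in[e^{-\eta},e^\eta]$. Define

$$G=\sum_jw_jg_j,\qquad W=G/g,\qquad Q=WP,\qquad\Gamma=\sum_jg_j(w_j-1-\log w_j)\ge0,$$

with $W=1$ where $g=0$. Since $\|P\|\le g$, the function $Q$ is continuous.

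For corresponding arcs $I$ of $s$ and $\bar I$ of $\bar s$, brackets denote the value at the end minus the value at the start. We write $\xi=\bar s-s$ for the difference of corresponding endpoints. The terms $[Q\cdot\xi]$ sum to zero around the cycle.

Suppose that $G$ and $\bar G$ equal the same constant on a pair of arcs, and that $Q$ is constant with $\|Q\|=G$. Then the speed bound gives

$$\int_{\bar I}\bar G-[Q\cdot\xi]\ge\int_IG.\tag{7}$$

This covers the switching arcs. The next two lemmas cover the others.

**Lemma 3.** *On the core arc of visit $k$,*

$$\int_{\bar I}\bar G-[Q\cdot\xi]\ge\int_I(G-\Gamma)+\lambda_kq_k\log(\bar q_k/q_k).$$

*Proof.* Here $g=\bar g=c$ and $W$ are constant. By concavity of the logarithm, $c(1+\log W)\ge G-\Gamma$. It suffices to show

$$W\left(c|\bar I|-[P\cdot\xi]\right)\ge c|I|(1+\log W)+\lambda_kq_k\log U,\qquad U=\bar q_k/q_k.\tag{8}$$

If $c=0$, then $n\ge0$ forces $\lambda_k=0$ and $P=0$, so there is nothing to prove.

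Let $c>0$. Then $\rho<\delta$ in the interior of $I$. Indeed, at an interior time with $\rho=\delta$ we would have $n>0$ and $P\cdot z=0$, and (6) would push the path out of the core. Thus $\kappa$ is constant on $I$ and $\beta=\frac\kappa2(\delta^2-\rho^2)$. If $\lambda_k=0$, then (8) follows from (7). Assume from now on that $\lambda_k>0$.

We first show that

$$Z:=[P\cdot z]-\delta\int_I\kappa\rho\,dt\ge0.\tag{9}$$

By (6) and $|P\cdot z|\,|z\cdot\dot s|\le n\rho^2$, for every $\varepsilon>0$ we have

$$\frac d{dt}\frac{P\cdot z}{\sqrt{\rho^2+\varepsilon}}\ge\frac{\kappa\rho^2}{\sqrt{\rho^2+\varepsilon}}.$$

Integrating and letting $\varepsilon\to0$ proves (9).

The rest of the argument applies to any path $\bar z$ of speed at most one in the core. We may assume $\bar\rho<\delta$ in the interior of $\bar I$, since otherwise we can use $(1-\varepsilon)\bar z$ and pass to the limit. Match the times $t\in I$ and $\bar t\in\bar I$ at which equal fractions of $q_k$ and $\bar q_k$ have been collected. Then $V=d\bar t/dt=U\beta/\bar\beta$. By (5) and $c=n+\beta$,

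$$[P\cdot\bar z]\le\int_I(nV+\kappa\rho\bar\rho)\,dt,\qquad c|\bar I|=\int_I(n+\beta)V\,dt.\tag{10}$$

Put $p=2\rho/(\delta+\rho)\in[0,1]$ and $y=(\delta-\bar\rho)/(\delta-\rho)$, so that $p\beta=\kappa\rho(\delta-\rho)$. From (9), (10) and (6) we obtain

$$c|\bar I|-[P\cdot\xi]\ge Z+\int_I\beta(V+py)\,dt,\qquad c|I|=Z+\int_I\beta(1+p)\,dt.\tag{11}$$

Convexity of $y\mapsto y^{p-1}$ gives

$$\bar\beta/\beta=y\bigl(1-(1-p)(y-1)\bigr)\le y^p,$$

and hence $Vy^p\ge U$. Multiply the inequality in (11) by $W$, and apply $x\ge1+\log x$ to $W$, $WV$ and $Wy$. By the identity in (11), the left side of (8) is at least

$$c|I|(1+\log W)+\int_I\beta\log(Vy^p)\,dt .$$

Since $\int_I\beta=\lambda_kq_k$, this proves (8). ∎

On entrance and exit arcs the weight $W$ varies, which causes a loss. The roundness of the sensing area keeps this loss quadratic in the weights.

**Lemma 4.** *On an entrance or exit arc of a target with sensing radius $r$,*

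$$\int_{\bar I}\bar G-[Q\cdot\xi]\ge\int_IG-0.397\,r\,\Gamma_{\rm sw},$$

*where $\Gamma_{\rm sw}$ is the value of $\Gamma$ on the adjacent switching arc.*

*Proof.* Consider the exit arc of visit $k$, and let $l=k^+$. The entrance arc is treated by reversing time and the sign of $P$, with $l=k$.

All $g_j$ with $j\ne l$ are constant on the arc. They take the same values on $\bar I$ and on the adjacent switching arc. Let $c$ be their sum, and define $W^\circ$ by $cW^\circ=\sum_{j\ne l}w_jg_j$, with $W^\circ=1$ if $c=0$. The remaining term is $g_l=\mu_l(A-b(s))$. Put $m=\mu_lA$. If $m=0$, then (7) applies, so assume $m>0$.

After the start of $I$ we have $\rho>\delta$, and hence $n>0$. There are times arbitrarily close to the start at which $\dot\rho>0$, so (6) gives $\dot\rho>0$ at all later times. Thus $\rho$ increases from $\delta$ to $r$, and $n=g$ increases from $c$ to $c+m$.

Define a continuous nondecreasing surjection $h:\bar I\to I$ by

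$$\rho(h(\bar t))=\min\{\bar\rho(t'):t'\in\bar I,\ t'\ge\bar t\}.$$

Then $\bar\rho\ge\rho\circ h$, so $\bar G\ge G\circ h=\|Q\circ h\|$. Moreover, $h$ is locally constant wherever $\bar\rho>\rho\circ h$. Stieltjes integration by parts gives

$$\int_{\bar I}\bar G\ge\int_{\bar I}(Q\circ h)\cdot d\bar z=[Q\cdot\bar z]-\int_{\bar I}\bar z\cdot d(Q\circ h)\ge[Q\cdot\bar z]-\int_I\rho\|\dot Q\|\,dt.\tag{12}$$

On the other hand, $\int_IG=[Q\cdot z]-\int_Iz\cdot\dot Q\,dt$. The loss is therefore at most

$$\mathcal L=\int_I\left(\rho\|\dot Q\|-z\cdot\dot Q\right)dt .$$

Let $\phi\in[0,\pi/2]$ be the angle between $z$ and $\dot s$. We have

$$w_l-W=\frac cn(w_l-W^\circ),\qquad\dot n=\kappa\rho\cos\phi,\qquad\dot Q=W\kappa z+(w_l-W)\dot n\,\dot s .$$

The component of $\dot Q$ along $z/\rho$ is $\kappa\rho(W\sin^2\phi+w_l\cos^2\phi)\ge e^{-\eta}\kappa\rho$. The orthogonal component has norm $|w_l-W|\,\dot n\sin\phi$. Using $\sqrt{x^2+y^2}-x\le y^2/(2x)$ and $\cos\phi\sin^2\phi\le2/(3\sqrt3)$, we find

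$$\mathcal L\le\frac{e^\eta r}{3\sqrt3}\int_I(w_l-W)^2\dot n\,dt=\frac{e^\eta r}{3\sqrt3}\,\frac{cm}{c+m}(w_l-W^\circ)^2 .$$

Finally, $w-1-\log w\ge\frac12e^{-2\eta}(w-1)^2$ on $[e^{-\eta},e^\eta]$. On the switching arc $g_l=m$, so

$$2e^{2\eta}\Gamma_{\rm sw}\ge c(W^\circ-1)^2+m(w_l-1)^2\ge\frac{cm}{c+m}(w_l-W^\circ)^2 .$$

The claim follows because $2e^{3\eta}/(3\sqrt3)<0.397$. ∎

Condition (1) ensures that each switching arc is long enough to absorb the losses at both of its ends.

**Proposition 2.** *Assume (1), and let $s$ be extremal. Suppose that $v\in\mathcal C$ satisfies $|v_j-\log a_j|\le\eta$ for all $j\in\{0,\dots,K\}$ with $\mu_j>0$. Then*

$$\gamma\cdot(v-\Phi(s))\ge0.$$

*The inequality is strict unless $v_j=\log a_j$ for all these $j$.*

*Proof.* Choose a simple cycle $\bar s$ with $\Phi(\bar s)\le v$. Sum (7) and Lemmas 3 and 4 over all arcs, so that the brackets cancel. By (1), the losses at the two ends of a switching arc total at most $0.397/0.4$ times the integral of $\Gamma$ over that arc. Also,

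$$\int_0^{\bar T}\bar G=\sum_j\mu_jw_j\bar a_j,\qquad\int_0^T(G-\Gamma)=\sum_j\mu_ja_j(1+\log w_j).$$

We obtain

$$\sum_{j=0}^K\mu_j\left(w_j\bar a_j-a_j-a_j\log w_j\right)\ge\sum_{k=1}^K\lambda_kq_k\log\frac{\bar q_k}{q_k}+\frac1{200}\int_{\rm sw}\Gamma,\tag{13}$$

where the last integral is over all switching arcs.

Take $w_j=a_je^{-v_j}$ if $\mu_j>0$, and $w_j=1$ otherwise. Then $\mu_jw_j\bar a_j\le\mu_ja_j$ and $\log\bar q_k\ge-v_{K+k}$. Hence (13) yields $\gamma\cdot(v-\Phi(s))\ge\frac1{200}\int_{\rm sw}\Gamma$. Every $g_j$ with $\mu_j>0$ is positive on some switching arc, which gives the strictness claim. ∎

To pass from this local statement to a global one, we use the Tietze–Nakajima theorem: a closed, connected, locally convex subset of a Euclidean space is convex (see [13]).

**Theorem 2.** *Under (1), the set $\mathcal C$ is convex. Hence (4) is a convex problem for every visiting sequence satisfying (1).*

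*Proof.* The set $\mathcal C$ is closed by Lemma 1. It is connected because any two of its points are joined within $\mathcal C$ to their componentwise maximum.

Let $v,v'\in\mathcal C$ with $\|v-v'\|\le\eta/2$, and suppose that a point $y$ between them is not in $\mathcal C$. Let $y^*$ be a nearest point to $y$ in $\mathcal C$, and choose a simple cycle with $\Phi(s)\le y^*$. Then $y^*-y=(\Phi(s)-y)_+$, and $s$ minimizes $\|(\Phi-y)_+\|$.

By Lemma 2(a), $s$ is extremal with $\gamma=y^*-y\ne0$. The vectors $y^*$ and $\Phi(s)$ agree in every coordinate where $\gamma$ is positive. Both $v$ and $v'$ are within $\eta$ of $y^*$, so Prop. 2 gives $\gamma\cdot(v-y^*)\ge0$ and $\gamma\cdot(v'-y^*)\ge0$. Taking a convex combination gives $-\|\gamma\|^2=\gamma\cdot(y-y^*)\ge0$, a contradiction. Thus $\mathcal C$ is locally convex, and hence convex. ∎

If $\mathcal S$ contains all targets, then $a_1,\dots,a_K$ are the peak uncertainties of a simple draining cycle. Under (1), minimizing the largest peak over draining cycles is then also a convex problem on $\mathcal C$.

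**Theorem 3.** *Assume (1) and $\chi<1$. Every locally optimal cycle has minimum period among all draining cycles. The optimal path is unique up to a time shift.*

*Proof.* Let $s$ be locally optimal, with the multipliers of Lemma 2(b). Let $\bar s$ be a simple draining cycle. By Thm. 2, the segment from $\Phi(s)$ to $\Phi(\bar s)$ lies in $\mathcal C$. Applying Prop. 2 near its first endpoint gives

$$0\le\gamma\cdot(\Phi(\bar s)-\Phi(s))=T\log\frac{\bar T}T+\sum_{k=1}^K\mu_ka_k\log\frac{\bar a_k}{\bar q_k}\le T\log\frac{\bar T}T.$$

Hence $s$ is globally optimal.

Now let $\bar T=T$. The strictness claim gives $\bar a_k=a_k$ whenever $\mu_k>0$, and for these $k\ge1$ we also have $\bar q_k\ge\bar a_k=q_k$. Take all $w_j=1$, so that $\Gamma=0$. Then (13) forces $\bar q_k=q_k$ for these $k$, and equality on every arc. There are three cases.

- *Core arcs with $\lambda_k>0$.* The cycle $\bar s$ is itself extremal with $\mu_0=1$, so $\bar\rho<\delta$ in the interior of the arc and no limit is needed in Lemma 3. Equality gives $V=1$ and hence $\bar\rho=\rho$. Equality in (10) then gives $\bar z=z$.
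- *Entrance and exit arcs with $m>0$.* Equality in (12) gives $\bar\rho=\rho\circ h$ and $\dot{\bar s}=\dot s\circ h$, with $\bar z$ pointing along $z\circ h$. The two arcs are the same curve, traversed at unit speed.
- *All other arcs.* Here $P$ is a nonzero constant, and equality in (7) makes both cycles move with velocity $P/\|P\|$.

Since $P$ is continuous, consecutive arcs of the last kind form a straight segment. They cannot make up the whole closed path, so each maximal such segment joins two points shared by both cycles. The paths therefore agree up to a time shift.

Finally, any optimal draining cycle projects onto this path. As the path stays strictly inside the core in the interior of each $J_k$, the projection changed nothing. ∎

We do not claim that the constant $2/5$ is optimal, but Thm. 2 does need some separation.

**Proposition 3.** *There are planar instances with disjoint sensing areas and $\chi<1$ for which $\mathcal C$ is not convex.*

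*Proof.* Take the sequence $(1,2,1,3)$ with $\mathcal S=\{1\}$. Let $x_{1,2}=(0,\pm(1+\varepsilon))$, $x_3=(10,0)$, $r_1=r_2=1$, $r_3=\varepsilon$, $A_i=1$ and $B_i=1/\varepsilon$, and let $\varepsilon\to0$.

Consider the closed polygon through $x_3,y,y',y$, where $y$ is interior to $E_1$ and $y'$ is its reflection in the horizontal axis. Choosing $y\to(5/13,1/13)$ gives $T<19.6$ and $a_3<1$. Choosing $y\to0$ gives $T\to20$ and $a_3\to0$.

If $\mathcal C$ were convex, the midpoint would provide cycles with $T\le19.8+o(1)$ and $a_3\to0$. Their switching arc from $D_1$ to $D_2$ lasts at most $a_3$, so it converges to the origin. This forces $T\ge20-o(1)$, a contradiction. ∎

## VI. Optimizing the Cycle

The set $\mathcal C$ is only given implicitly, so we optimize over it through convex restrictions, following the convex-concave procedure [14] (see also [8]). The upper level holds positive estimates $Y_1,\dots,Y_K$ of the demands. The lower level solves

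$$\min T\quad\text{over simple cycles with}\quad a_k+Y_k\le2\sqrt{Y_kq_k},\quad k=1,\dots,K.\tag{14}$$

These constraints imply $a_k\le q_k$, so every feasible cycle is draining.

**Lemma 5.** *Problem (14) is equivalent to an infinite-dimensional convex program.*

*Proof.* Give each core arc a parameter $\alpha\in[0,1]$. Give each entrance arc a parameter $\alpha$ running from $r$ to $\delta$, and each exit arc one running from $\delta$ to $r$. Arrange these intervals in the order of the cycle.

The variables are $T$, numbers $\omega_k\ge0$, a periodic position $x(\alpha)$, and a clock $t(\alpha)$ that advances by $T$ per period. We impose:

- $\|x(\alpha')-x(\alpha)\|\le t(\alpha')-t(\alpha)$ whenever $\alpha$ precedes $\alpha'$;
- $\|x(\alpha)-x_{i_k}\|\le\alpha$ on entrance and exit intervals, and $x(\alpha)\in E_{i_k}$ on core intervals;
- $t(\alpha')-t(\alpha)\ge\int_\alpha^{\alpha'}\omega_k^2/(b(x)-\theta)$ for $\alpha<\alpha'$ in a core interval;
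- $\tilde a_k+Y_k\le2\sqrt{Y_k}\,\omega_k$.

Here $\tilde a_k$ is the demand computed as if the distance to the target were exactly $\alpha$ on entrance and exit intervals, with no sensing between visits. It is linear in $(t,T)$. Since $b$ is concave on the core, all constraints are convex.

A cycle feasible for (14) gives a feasible point with $\omega_k^2=q_k$. On a core arc, let $\alpha$ be the fraction of service collected. On an entrance or exit arc, let $t(\alpha)$ be the first or last time, respectively, at distance $\alpha$. The true distance is then at least the nominal one, so $\tilde a_k\le a_k$.

Conversely, given a feasible point, fill the jumps of the clock with straight segments. Place the handovers on the segments between sensing areas. The resulting cycle has $a_k\le\tilde a_k$ and $q_k\ge\omega_k^2>0$, so its projection is feasible for (14). ∎

**The bilevel scheme.** Start from $s^0=s^\circ$ of Prop. 1. Given $s^N$, set $Y_k=a_k(s^N)$ and let $s^{N+1}$ solve (14). The cycle $s^N$ is feasible for this problem, so the periods $T_N$ are nonincreasing. A minimizer exists by the compactness used in Prop. 1.

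**Theorem 4.** *Assume (1) and $\chi<1$, and let $H=1+\log(T^\circ/\Delta)$. Every iterate is a draining cycle, and for $N\ge1$,*

$$\log\frac{T_N}{T^*}\le\frac{2H^3}{(1-\chi)N}.$$

*Proof.* By (2), each of $\log a_0,\dots,\log a_K$ varies by at most $H$ among simple cycles with $T\le T^\circ$. Let $s^*$ be optimal, and put

$$\epsilon_N=\log\frac{T_N}{T^*}\le H,\qquad\zeta=\frac{\epsilon_N}{2H},\qquad\vartheta=\frac{(1-\chi)\epsilon_N}{H^3}.$$

Both $\zeta$ and $\vartheta$ lie in $[0,1]$. By Thm. 2,

$$v=(1-\vartheta)\Phi(s^N)+\vartheta\left((1-\zeta)\Phi(s^*)+\zeta\Phi(s^\circ)\right)\in\mathcal C.$$

We have $|v_k-\log Y_k|\le\vartheta H$. By Prop. 1, $s^\circ$ satisfies $\log(q_k/a_k)\ge(1-\chi)/2$, so

$$-v_{K+k}-v_k\ge\frac{\vartheta\zeta(1-\chi)}2=\frac{\vartheta^2H^2}4\ge2\log\cosh\frac{v_k-\log Y_k}2 .$$

This is equivalent to $e^{v_k}+Y_k\le2\sqrt{Y_ke^{-v_{K+k}}}$. A simple cycle with $\Phi\le v$ is therefore feasible for (14). Hence

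$$\epsilon_{N+1}\le(1-\vartheta)\epsilon_N+\vartheta\zeta H=\epsilon_N-\frac{1-\chi}{2H^3}\epsilon_N^2 .$$

Until the optimum is reached, $1/\epsilon_N$ thus grows by at least $(1-\chi)/(2H^3)$ per step. ∎

The bound counts exact solutions of (14). We do not analyze their discretization.

## VII. Relaxing the Draining Condition

It was proposed in [1] to optimize the level to which each visit reduces the uncertainty. If these levels are free, every cycle satisfying (3) is admissible. The service of a target can then be shifted among its visits, and the problem becomes combinatorial.

**Theorem 5.** *Given a planar instance, a visiting sequence and a number $T_0$, it is strongly NP-hard to decide whether a cycle satisfying (3) has period at most $T_0$. This holds even under (1) with $\mathcal S$ containing all targets.*

The reduction uses the convention of Sec. II that unscheduled targets are not sensed.

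*Proof.* Take a 3-SAT formula with $N$ variables and clauses in total. Let $\zeta=10^{-6}/N$ and $\Lambda=CN^4$, where $C$ is a large fixed integer. Define the unit vectors

$$e=(1,0),\qquad e'=\left(\tfrac{119}{169},\tfrac{120}{169}\right),\qquad f=\left(\tfrac{12}{13},\tfrac5{13}\right).$$

They satisfy $e+e'=\frac{24}{13}f$ and $\|e-e'\|=\frac{10}{13}$. All targets have $B_i=1$, and the remaining data are as follows.

| Target | Center | Radius | $A_iT_0$ |
|---|---|---|---|
| variable $j$ | $x_j=(-10j,0)$ | $1$ | $4$ |
| clause $l$ | $(10l,0)$ | $5/13$ | $1/2$ |
| anchors $F,F'$ | $\Lambda e,\ \Lambda e'$ | $1/\Lambda$ | $1/\Lambda$ |

The sequence has one block per literal. The block lists $F$, the clauses containing the literal from right to left, its variable, and $F'$. Set

$$L_j=\tfrac{36}{13}\Lambda-(e+e')\cdot x_j,\qquad T_0=\zeta+\sum_j\left(2L_j+\tfrac83-\tfrac{24}{13}\right).$$

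All numerators and denominators are polynomially bounded, and (1) holds.

*From an assignment to a cycle.* For a true literal, move from $F$ along the axis to $x_j$, wait for $8/3$, move to $x_j+e'$, and return through $F'$. This supplies $4$ to the variable and $20/39>1/2$ to each listed clause.

For a false literal, move from $F$ to $(10N,5/13)$, continue horizontally to $x_j+f$, and return through $F'$. This touches all listed sensing areas.

The two blocks take $L_j+8/3$ and $L_j-24/13$, up to $O(N^2/\Lambda)$. Wait $1/\Lambda$ once at each anchor. For large $C$ the period is at most $T_0$, so a satisfying assignment gives (3).

*From a cycle to an assignment.* Slowing a cycle down uniformly preserves (3), so assume $T=T_0$. In each anchor visit, mark a time at which the agent is in the anchor's area. Measure the blocks between consecutive marks at $F$.

Within a block, let $x_j+z_0$ and $x_j+z_1$ be the entrance and departure points of the variable visit. Let $\tau$ be the time between them and $q$ the amount sensed. Let $\mathcal E=\int(1+e\cdot\dot s)\,dt\ge0$, integrated from the start of the block to that entrance. Projecting the approach onto $e$ and the departure onto $e'$ shows that the block lasts at least

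$$L_j+q+X+\mathcal E-4/\Lambda,\qquad X=\tau-q-e\cdot z_0-e'\cdot z_1.\tag{15}$$

Let $\rho_0$ be the least distance to $x_j$ during this visit. The agent crosses all radii in $(\rho_0,1)$ at least twice, so

$$\tau-q=\int\min\{\rho^2,1\}\,dt\ge\tfrac23(1-\rho_0^3)+\rho_0^2\bigl(\tau-2(1-\rho_0)\bigr),\tag{16}$$

where the last term is nonnegative. If $\tau\ge2$, then (16) gives $X\ge-4/3$. In all cases,

$$X\ge-\tfrac{24}{13}+\tfrac1{20}\|z_0-f\|^2.\tag{17}$$

Indeed, if $\rho_0^2\le\frac12$, then (16) gives $X\ge-1.57$, which implies (17). Otherwise $\tau-q\ge\frac12\|z_0-z_1\|$. Combining this with

$$e\cdot z_0+e'\cdot z_1\le\tfrac{12}{13}f\cdot(z_0+z_1)+\tfrac5{13}\|z_0-z_1\|$$

gives $X\ge-\frac{24}{13}+\frac6{13}\|z_0-f\|^2$.

The two blocks of a variable supply at least $4$ in total. Choose one with $\tau\ge q\ge2$ and declare its literal true. Summing (15) and comparing with $T_0$ shows that every false block has $\mathcal E\le2\zeta$ and $\|z_0-f\|^2\le40\zeta$.

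In a false block, the time from any point of a clause area to the variable entrance is at most $13N$. The vertical displacement over this time is at most $\sqrt{26N\mathcal E}<0.01$. Since also $\|z_0-f\|<0.01$, clauses are sensed only at heights above $5/13-0.02$, where the rate is below $0.11$. The agent spends at most $10/13+\mathcal E<1$ time units in the area during such a visit. Three false blocks therefore supply less than $1/2$, and every clause contains a true literal. ∎

## VIII. Conclusion and Future Work

For a given visiting sequence satisfying (1), the minimum time draining problem is convex in logarithmic coordinates, however often targets are revisited. When $\chi<1$, its only locally optimal path is the global optimum, whose period can be approached through convex subproblems. The draining condition was introduced in [1] as a simplification, and Thm. 5 shows that removing it makes the problem strongly NP-hard.

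Prop. 3 rules out convexity of $\mathcal C$ under disjointness alone, but it does not produce a second local optimum. Whether Thm. 3 holds without (1) remains open. Other natural questions are the best constant in (1), the complexity of the discretized scheme, and the extension to several agents that share targets.
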